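# VC linearity with multiplicities and normal relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson called a theory VC linear if disjunctions and conjunctions of $m$ instances of any fixed formula have VC dimension $O(m)$, and he proved that modules are VC linear. His proof rests on the fact that every formula of a module is a Boolean combination of normal relations, meaning relations whose instances are pairwise equal or disjoint.

We prove a converse for a strengthening of VC linearity in which the points of a shattered set carry multiplicities. A complete theory is VC linear in this sense if and only if every formula is a Boolean combination of normal relations, not necessarily definable. Equivalently, every formula has linear Zarankiewicz bounds on its finite restrictions, or every formula has bounded hereditary discrepancy. Whether the multiplicities can be dropped remains open.

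The main step applies to any class of finite relations, and produces the normal relations from incidence bounds for Boolean combinations of the class. The conjecture of Hambardzumyan, Hatami and Hatami on matrices of bounded factorization norm is a special case.

## 0 Preface

A union of $m$ sets from a family of finite VC dimension ranges over a family of VC dimension $O(m\log m)$. Johnson [13] showed that the logarithm is absent for all families definable in a module. He proposed finding an algebraic or model theoretic description of the structures in which this happens. Later work has settled important examples. The logarithm is necessary for half spaces in dimension at least four [4], and also in the related problem of $\varepsilon$-nets for lines in the plane [11].

In a module, each formula is a Boolean combination of positive primitive formulas, and the nonempty instances of such a formula are cosets of one subgroup. Johnson's argument uses only that two cosets are equal or disjoint. This suggests a question.

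- If all definable families of a theory combine linearly, must they be built from families of pairwise disjoint sets?

We show that they must, provided shattered points are counted with multiplicity (Theorem 1.3.1). We do not prove this for Johnson's original definition. The disjoint families need not be definable. That allowance is natural: definable decompositions of this kind lead to one-based theories [12], and one-basedness, unlike VC linearity, is not inherited by reducts [5].

Several consequences of such a decomposition were already understood. Linear incidence bounds in one-based theories go back to Evans [5]. Discrepancy bounds for definable families in sparse graph classes appear in [8]. In the o-minimal setting, almost linear incidence bounds detect the absence of a field [1]. Our contribution goes in the reverse direction, from incidence bounds to an exact decomposition, and assumes no ambient group or geometry.

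The closest work concerns the factorization norm $\gamma_2$. Hambardzumyan, Hatami and Hatami [9] conjectured that Boolean matrices of bounded norm have bounded decompositions. Goh and Hatami [7] obtained decompositions of polylogarithmic length, and Tomon [18] proved linear incidence bounds for these matrices. Theorem 3.1.1 needs only incidence bounds, so it implies the conjecture. No priority is claimed for that corollary. We recall, but have not been able to check, an announcement of a quantitative proof by Beke, Goh, Hatami, Jaffe and Naylor.

The main proof borrows two ideas. Averages of indiscernible sets and induction on local rank are due to Shelah [17]. The use of sunflower cores closed under intersection comes from Füredi's form of the $\Delta$-system method [6].

## 1 Introduction

Throughout, $T$ is a complete theory with infinite models. Formulas $\varphi(x;y)$ are partitioned into a tuple $x$ of object variables and a tuple $y$ of parameter variables. The dual $\varphi^*$ exchanges their roles. For a set $A$ of $x$-tuples, the sets $\varphi(A,b)=\{a\in A:\ \models\varphi(a;b)\}$ are the *traces* of $\varphi$ on $A$. We write $[P]$ for the truth value, $0$ or $1$, of a statement $P$.

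### 1.1 Shattering with multiplicities

**Definition.** Let $A$ be a finite set of $x$-tuples, with a positive integer multiplicity $w(a)$ for each $a\in A$. Put $w(B)=\sum_{a\in B}w(a)$. We say that $(A,w)$ is *$m$-shattered* by $\varphi$ if for every $B\subseteq A$ there is a list of at most $m$ instances of $\varphi$, repetitions allowed, such that

1. no point of $A\setminus B$ satisfies an instance in the list, and
2. each $a\in B$ satisfies at least $w(a)$ instances in the list.

Let $\mathrm{VC}^+_\varphi(m)$ be the supremum of $w(A)$ over all $m$-shattered pairs. The theory $T$ is *strongly VC linear* if $\mathrm{VC}^+_\varphi(m)=O(m)$ for every $\varphi$.

Taking $w=1$ gives
$$\mathrm{VC}\Big(\bigvee_{i=1}^m\varphi(x;y_i)\Big)\le \mathrm{VC}^+_\varphi(m).$$
Conjunctions are handled by applying this to $\neg\varphi$. Thus a strongly VC linear theory is VC linear. The general upper bound is unaffected by multiplicities.

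**Proposition 1.1.1.** *If $\varphi$ has finite VC dimension $d$, then $\mathrm{VC}^+_\varphi(m)=O(m\log m)$.*

*Proof.* Let $(A,w)$ be $m$-shattered, with $|A|=n$. By Sauer's lemma there are at most $(n+1)^d$ traces on $A$. Hence $2^n\le((n+1)^d+1)^m$, and $n=O(m\log m)$.

Put $s=d\log_2(n+1)+2$. A uniformly random $B\subseteq A$ has $w(B)\ge w(A)/2$ with probability at least $1/2$. It contains a trace of size greater than $s$ with probability at most $1/4$. Choose $B$ with the first property and without the second. Then $w(A)\le 2w(B)\le 2ms$. ∎

### 1.2 Normal relations

We identify a relation $R\subseteq A\times B$ with its indicator function, and call elements of $A$ *rows* and elements of $B$ *columns*. A *pullback* of $R$ is a relation $R(f(a),g(b))$, where $f$ and $g$ are arbitrary maps into $A$ and $B$. Restrictions to subsets of $A$ and $B$ are examples. We call $R$ *$K_{t,t}$-free* if it contains no product of two sets of size $t$.

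**Definition.** A relation is *normal* if it has the form $[f(a)=g(b)]$ for two maps $f,g$ into some set. For $Q:A\times B\to\mathbb Z$, the *normal complexity* $\mathrm{nc}(Q)$ is the least $k$ such that
$$Q=\varepsilon_1E_1+\dots+\varepsilon_kE_k,$$
with each $E_i$ normal and each $\varepsilon_i\in\{-1,0,1\}$. It is $\infty$ if there is no such $k$.

Equivalently, $E$ is normal when any two of the sets $E(A,b)$ are equal or disjoint. These relations are the blocky matrices of [9].

Normal complexity is subadditive. It does not increase under pullback, or under extension by zero to additional rows and columns. The full relation is normal, and so is the intersection of two normal relations. Expanding Boolean operations as polynomials therefore shows that a Boolean combination of $j$ normal relations has complexity at most $4^j$. Conversely, a relation of complexity $k$ is a Boolean combination of $k$ normal relations.

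**Lemma 1.2.1.** *If every finite restriction of $R$ has normal complexity at most $k$, then so does $R$.*

*Proof.* A relation is normal exactly when no $2\times2$ restriction has exactly three pairs. So the tuples $(E_i,\varepsilon_i)_{i\le k}$ on $A\times B$ form a compact space in the Tychonov topology. Those representing $R$ on a given finite restriction form a nonempty closed set. These closed sets have the finite intersection property. ∎

### 1.3 The main theorem

**Definition.** Let $\varphi$ be a formula.

1. It has *linear Zarankiewicz bounds* if for every $t$ there is $D$ such that every $K_{t,t}$-free restriction of $\varphi$ to a finite product $A\times B$ has at most $D(|A|+|B|)$ pairs.
2. It has *bounded discrepancy* if there is $K$ such that every finite $A$ has a coloring $\chi:A\to\{-1,1\}$ with $|\sum_{a\in\varphi(A,b)}\chi(a)|\le K$ for all $b$.

In (1), only the restriction is assumed to be $K_{t,t}$-free. The formula itself need not be.

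**Theorem 1.3.1.** *For a complete theory $T$ with infinite models, the following are equivalent.*

1. *$T$ is strongly VC linear.*
2. *Every formula has linear Zarankiewicz bounds.*
3. *In every model of $T$, every formula $\varphi(x;y)$ defines a finite Boolean combination of normal relations, which need not be definable.*
4. *Every formula has bounded discrepancy.*

Section 2 proves $(3)\Rightarrow(4)\Rightarrow(1)\Rightarrow(2)$, and Section 3 proves $(2)\Rightarrow(3)$. Besides Ramsey's theorem and one fact about stability, stated in Section 3.2, we use the following.

**Fact 1.3.2** (Beck and Fiala [2]). *If each point of a finite set system lies in at most $k\ge1$ sets, then the points can be colored by $\pm1$ so that the sum over each set has absolute value less than $2k$.*

**Fact 1.3.3** (Pajor [15]). *A family $\mathcal G$ of subsets of a finite set shatters at least $|\mathcal G|$ sets.*

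**Fact 1.3.4** (McCarty [14]). *For all $t$ and $D$, every finite $K_{t,t}$-free bipartite graph of sufficiently large average degree has an induced $K_{2,2}$-free subgraph of average degree at least $D$.*

## 2 VC linearity

### 2.1 Normal relations give linearity

The next proposition proves $(3)\Rightarrow(4)\Rightarrow(1)$. In particular it gives another proof of Johnson's theorem on modules.

**Proposition 2.1.1.** *If $\mathrm{nc}(\varphi)\le k$, then $\varphi$ has discrepancy bounded by $2k^2$. If $\varphi$ has discrepancy bounded by $K$, then $\mathrm{VC}^+_\varphi(m)\le2Km$.*

*Proof.* Write $\varphi(a;b)=\sum_{i\le k}\varepsilon_i[f_i(a)=g_i(b)]$. On a finite set $A$, apply Fact 1.3.2 to the fibers of $f_1,\dots,f_k$. The indicator of a trace is a signed sum of at most $k$ indicators of fibers. This proves the first assertion.

For the second, let $(A,w)$ be $m$-shattered and color $A$ with discrepancy at most $K$. Some color class $B$ has $w(B)\ge w(A)/2$. A trace contained in $B$ has at most $K$ points, so $w(B)\le Km$. ∎

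### 2.2 Dense configurations are not linear

Given $\varphi$, put
$$\widehat\varphi(x;y,z,u,v):=(u=v\wedge\varphi(x;y))\vee(u\ne v\wedge x=z).$$
Its instances are the instances of $\varphi$ and the singletons. The following proves $(1)\Rightarrow(2)$.

**Proposition 2.2.1.** *If $\varphi$ does not have linear Zarankiewicz bounds, then $\mathrm{VC}^+_\psi(m)/m$ is unbounded for $\psi=\widehat\varphi$ or for $\psi=\widehat{\varphi^*}$.*

*Proof.* Fix an integer $s\ge80$. By Fact 1.3.4, some finite $K_{2,2}$-free restriction of $\varphi$, viewed as a bipartite graph, has at least $5s2^{9s}$ times as many edges as vertices. Pass to an induced subgraph maximizing the ratio $D$ of edges to vertices. Every vertex then has degree at least $D$.

Call the larger side $\mathcal L$, its elements *lines*, and the elements of the other side *points*. The lines are traces of $\varphi$ or of $\varphi^*$. Their average size is at most $2D$, so at least half of them have size between $D$ and $4D$.

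Keep each point independently with probability $2s/D$. By Chebyshev's inequality, a line of size between $D$ and $4D$ retains between $s$ and $9s$ points with probability at least $1-8/s\ge0.9$. Let $N$ count the lines retaining between $s$ and $9s$ points, and let $n$ count the points kept. Then
$$\mathbb E N\ge0.45|\mathcal L|,\qquad \mathbb E(2^{9s}n)\le0.4|\mathcal L|.$$
Fix an outcome with $N>2^{9s}n$. Keep only these $N$ lines, and let $X$ be the set of kept points lying on them. For $x\in X$, let $w(x)$ be the number of lines through $x$. Thus $w(X)\ge sN$.

To each $S\subseteq X$ we attach a list of traces on $X$. First list every line $L\subseteq S$ exactly $2^{|L|}$ times. Let $c_x(S)$ be the number of entries containing $x$. Then, for every $x\in S$ with $c_x(S)<w(x)$, append $w(x)$ copies of $\{x\}$. The full list covers no point outside $S$, and it covers each $x\in S$ at least $w(x)$ times.

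Now choose $S$ uniformly at random. The first part of the list has expected length $N$. The lines through a point $x$ are otherwise disjoint. Conditional on $x\in S$, therefore, $c_x(S)$ is a sum of $w(x)$ independent variables, each with mean $2$ and variance at most $2^{9s+1}$. Chebyshev's inequality gives
$$\Pr\big(x\in S\text{ and }c_x(S)<w(x)\big)\le 2^{9s}/w(x).$$
So the second part has expected length at most $2^{9s}|X|\le N$.

Let $\mathcal G$ consist of the sets whose lists have length at most $5N$. By Markov's inequality, $\mathcal G$ contains more than half of the subsets of $X$. By Fact 1.3.3, it shatters both some set and its complement. One of the two, say $Y$, has $w(Y)\ge sN/2$.

Each $B\subseteq Y$ equals $S\cap Y$ for some $S\in\mathcal G$. Hence $(Y,w)$ is $5N$-shattered, and $\mathrm{VC}^+_\psi(5N)/(5N)\ge s/10$ for one of the two formulas $\psi$. The same formula occurs for infinitely many $s$. ∎

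## 3 Normal forms

### 3.1 Introduction

We now work with an arbitrary class $\mathcal K$ of finite relations.

**Definition.** Let $\mathcal K^{[j]}$ be the class of finite relations which are Boolean combinations of at most $j$ pullbacks of members of $\mathcal K$. We call $\mathcal K$ *sparse* if for all $j,t$ there is an integer $D$ such that every $K_{t,t}$-free relation $S\subseteq A\times B$ in $\mathcal K^{[j]}$ has $|S|\le D(|A|+|B|)$.

If $\mathcal K$ is sparse, then so is every subclass of $\mathcal K^{[j]}$, because $(\mathcal K^{[j]})^{[i]}\subseteq\mathcal K^{[ij]}$.

**Theorem 3.1.1.** *A class of finite relations is sparse if and only if its members have bounded normal complexity.*

The proof replaces rows, or columns, by limits of rows, or columns. This lowers a rank, so induction decomposes both derived relations. The decomposition for limit columns tells us which combination of limit rows to subtract from each row. The nonzero level sets of the remainder are then $K_{t,t}$-free, and the next lemma applies to them.

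**Lemma 3.1.2.** *If $\mathcal K$ is sparse and $j,t$ are fixed, then the $K_{t,t}$-free members of $\mathcal K^{[j]}$ have bounded normal complexity.*

*Proof.* Let $S$ be such a member, and take $D$ from the definition. The bound applies to all restrictions of $S$, so each nonempty induced subgraph has a vertex of degree at most $2D$. Remove such vertices successively, directing the remaining edges at a vertex away from it when it is removed. Every outdegree is at most $2D$.

Thus $S$ is a disjoint union of the graphs of $2D$ partial functions $A\to B$ and $2D$ partial functions $B\to A$. Each is normal, and $\mathrm{nc}(S)\le4D$. ∎

### 3.2 Stability

A *ladder of length $r$* in $R$ consists of rows $a_1,\dots,a_r$ and columns $b_1,\dots,b_r$ with $R(a_i,b_j)=[i\le j]$. Reversing the indices shows that $R$ and its transpose have ladders of the same lengths.

The *depth* $\mathrm{dp}(R)$ is the largest $h$ for which there are columns $b_\sigma$, $\sigma\in2^{<h}$, and rows $a_\eta$, $\eta\in2^h$, with
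$$R(a_\eta,b_{\eta\restriction i})=\eta(i)\qquad(i<h).$$
This is the $\varphi$-depth of [13], also called Littlestone dimension. We write $\mathrm{dp}^*(R)$ for the depth of the transpose. Relations with an empty side have complexity zero and may be ignored.

**Fact 3.2.1** (Shelah [17]; see [10, §6.7]). *If $R$ has no ladder of length $r$, then $\mathrm{dp}(R)$ and $\mathrm{dp}^*(R)$ are bounded in terms of $r$.*

The next lemma uses a familiar configuration of points and rectangles; compare [1, 3].

**Lemma 3.2.2.** *The ladders in a sparse class have bounded length.*

*Proof.* Consider the $n^n$ points of $\{1,\dots,n\}^n$ and its $n^n$ axis parallel lines. Their incidence relation is $K_{2,2}$-free and has $n^{n+1}$ pairs.

A line is specified by fixing an initial segment and a final segment of the coordinates. The first condition defines an interval in the lexicographic order. The second defines an interval in the lexicographic order read from the last coordinate. So incidence is a Boolean combination of four pullbacks of a sufficiently long ladder. If $\mathcal K$ had arbitrarily long ladders, all these relations would lie in $\mathcal K^{[4]}$, contradicting sparseness. ∎

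Suppose $R$ has no ladder of length $r$, and put $e=2r$. Call a set $U$ of rows *convergent* if every column is constant on $U$, apart from at most $e$ exceptions. Convergent sets of columns are defined symmetrically.

**Lemma 3.2.3.** *For every $q$ there is $N(r,q)$ such that any $N(r,q)$ rows include a convergent set of size $q$. The same holds for columns.*

*Proof.* Order the rows. Color each increasing $2r$-tuple by the set of patterns which the columns realize on it. Ramsey's theorem gives a homogeneous set $U$ of size $q$.

Suppose a column takes each value more than $2r$ times on $U$. Whichever value first occurs $r$ times is followed by $r$ occurrences of the other. After reversing the order if necessary, the pattern $1^r0^r$ occurs on one increasing tuple from $U$, and hence on all of them.

Enumerate $U$ as $a_1<a_2<\cdots$, noting that $|U|>4r$. For $1\le j\le r$, let $b_j$ realize this pattern on $a_{j+1},\dots,a_{j+2r}$. Then $R(a_{r+i},b_j)=[i\le j]$ for $1\le i,j\le r$, a contradiction. ∎

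For a convergent set $U$ with $|U|>2e$, let $\lim U:B\to\{0,1\}$ be its majority row. Any subset of $U$ of size greater than $2e$ is convergent and has the same limit.

### 3.3 Derived relations

We begin the proof that a sparse class $\mathcal K$ has bounded complexity. By Section 3.2, its members have no ladder of some length $r$, and they satisfy $\mathrm{dp}\le\ell$ and $\mathrm{dp}^*\le\ell^*$ for some $\ell,\ell^*$. We use induction on $\ell+\ell^*$, for all sparse classes at once.

If $\ell=0$ or $\ell^*=0$, then in each member all rows agree or all columns agree. Such a relation is normal. Assume therefore that $\ell,\ell^*\ge1$.

Every relation is a pullback of a restriction with no repeated rows or columns. Replacing the members of $\mathcal K$ by these restrictions, we may assume that distinct rows differ as functions, and likewise for columns. Put
$$e=2r,\qquad s=2^{\max(\ell,\ell^*)+1},\qquad n=se+2.$$

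For $R\subseteq A\times B$ in $\mathcal K$, let $A'$ and $B'$ be the collections of convergent $n$-element subsets of $A$ and $B$. Define relations on $A'\times B$ and $A\times B'$ by
$$R_1(U,b)=(\lim U)(b),\qquad R_2(a,V)=(\lim V)(a).$$
Each is a majority of $n$ pullbacks of $R$, so each belongs to $\mathcal K^{[n]}$.

**Lemma 3.3.1.** *We have $\mathrm{dp}(R_1)\le\ell-1$ and $\mathrm{dp}^*(R_1)\le\ell^*$. Symmetrically, $\mathrm{dp}(R_2)\le\ell$ and $\mathrm{dp}^*(R_2)\le\ell^*-1$.*

*Proof.* Given $U\in A'$ and at most $s$ columns, at least two rows of $U$ agree with $\lim U$ on all those columns.

Suppose there is a tree witnessing $\mathrm{dp}(R_1)\ge\ell$. Each branch involves at most $\ell$ columns, so two distinct rows of $R$ follow that branch. Some column separates these two rows. Appending such a column to every branch gives $\mathrm{dp}(R)\ge\ell+1$, a contradiction.

A tree witnessing $\mathrm{dp}^*(R_1)\ge\ell^*+1$ involves at most $2^{\ell^*+1}\le s$ columns altogether. Replace each $U$ in the tree by a row agreeing with $\lim U$ on those columns. This gives $\mathrm{dp}^*(R)\ge\ell^*+1$, again a contradiction. ∎

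The relations $R_1$ form a sparse class, as do the relations $R_2$. By induction there is $k\ge1$, independent of $R$, with $\mathrm{nc}(R_1),\mathrm{nc}(R_2)\le k$.

Fix $R$ for the next two subsections, and write
$$R_2(a,V)=\sum_{i=1}^k\varepsilon_i\,[f_i(a)=g_i(V)].\tag{1}$$
We also fix the constants
$$p=\max\{n,\ e(2^k+1)+1\},\qquad q=ep+k+1,\qquad N=N(r,q).$$
None of these constants depends on $R$.

### 3.4 Sunflowers

**Definition.** Let $J\subseteq\{1,\dots,k\}$. A set of rows is a *$J$-sunflower* if $f_i$ is constant on it for $i\in J$ and injective on it for $i\notin J$.

The *$J$-core* of a row $a$ is the indexed tuple $a|J=(f_i(a))_{i\in J}$. A $J$-core is *rich* if it is shared by the members of some $J$-sunflower of size $N$. Otherwise it is *poor*.

Every sufficiently large set of rows contains a sunflower of any prescribed size. To see this, color each pair $\{a,a'\}$ by $\{i:f_i(a)=f_i(a')\}$ and apply Ramsey's theorem.

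For each rich $J$-core $\kappa$, use Lemma 3.2.3 to choose a convergent $J$-sunflower $W_\kappa$ of size $q$ with core $\kappa$. Put $h_\kappa=\lim W_\kappa$. Since $q\ge n$, the function $h_\kappa$ is a row of $R_1$.

For each poor $J$-core $\kappa$, choose a $J$-sunflower $Z_\kappa$ with core $\kappa$ which is maximal under inclusion. Then $|Z_\kappa|<N$. By maximality, whenever $a|J=\kappa$,
$$a\in Z_\kappa\quad\text{or}\quad f_i(a)\in f_i(Z_\kappa)\text{ for some }i\notin J.\tag{2}$$

The sets $J$ for which $a|J$ is rich need not be closed under intersection. We therefore select a subfamily.

**Definition.** A set $J$ is *generic for $a$* if, for every $K\subseteq J$ such that $a|K$ is poor,
$$a\notin Z_{a|K}\quad\text{and}\quad f_i(a)\notin f_i(Z_{a|K})\text{ for all }i\notin J.$$
Let $\mathcal J(a)$ be the family of sets generic for $a$.

**Lemma 3.4.1.**

1. *If $J\in\mathcal J(a)$, then $a|J$ is rich.*
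2. *If $J,J'\in\mathcal J(a)$, then $J\cap J'\in\mathcal J(a)$.*
3. *In any $J$-sunflower, $J$ is generic for all but at most $2^k(k+1)N$ members.*

*Proof.* For part 1, if $a|J$ were poor, taking $K=J$ in the definition would contradict (2).

For part 2, let $K\subseteq J\cap J'$ with $a|K$ poor. Then $a\notin Z_{a|K}$. An index $i\notin J\cap J'$ lies outside $J$ or outside $J'$. The genericity of that set gives $f_i(a)\notin f_i(Z_{a|K})$.

For part 3, observe that for each $K\subseteq J$, all members of the sunflower have the same $K$-core $\kappa$. Suppose $\kappa$ is poor. At most $N$ members lie in $Z_\kappa$. For each $i\notin J$, at most $N$ members have $f_i(a)\in f_i(Z_\kappa)$, since $f_i$ is injective on the sunflower. Now sum over $i$ and $K$. ∎

### 3.5 The remainder

Partition $A$ according to the value of $\mathcal J(a)$. There are at most $2^{2^k}$ parts. Fix one nonempty part $A_{\mathcal J}$, and let $I=\bigcup\mathcal J$.

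Since $\mathcal J$ is closed under intersection, inclusion and exclusion gives integers $\mu_J$ such that
$$[i\in I]=\sum_{J\in\mathcal J}\mu_J\,[i\in J]\quad(1\le i\le k),\qquad \sum_{J\in\mathcal J}|\mu_J|\le2^{2^k}.\tag{3}$$
If $\mathcal J$ is empty, so are $I$ and the sums. On $A_{\mathcal J}\times B$ define
$$P(a,b)=\sum_{J\in\mathcal J}\mu_J\,h_{a|J}(b),\qquad Q=R-P.$$
The functions $h_{a|J}$ exist by Lemma 3.4.1(1).

**Lemma 3.5.1.** *There is $t$, independent of $R$ and $\mathcal J$, such that the relation $[Q=z]$ is $K_{t,t}$-free for every $z\ne0$.*

*Proof.* Choose $t\ge N(r,p)$ so large that any $t$ rows contain a sunflower of size greater than $2^k(k+1)N$. Suppose $Q$ has constant value $z$ on $A_0\times B_0$, where $A_0\subseteq A_{\mathcal J}$ and $|A_0|=|B_0|=t$. We show that $z=0$.

Choose a set $B_1\subseteq B_0$ of $p$ columns which is convergent in the whole relation $R$. Let $V\subseteq B_1$ have size $n$. Then $V\in B'$, and for every $a\in A$,
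$$R(a,b)=R_2(a,V)\quad\text{for all but at most }e\text{ columns }b\in B_1.\tag{4}$$
Abbreviate $\delta_i(a)=\varepsilon_i[f_i(a)=g_i(V)]$.

*Claim.* If $a|J$ is rich, then $h_{a|J}(b)=\sum_{i\in J}\delta_i(a)$ for all but at most $e$ columns $b\in B_1$.

To prove the claim, consider the $q$ rows of $W_{a|J}$. At most $ep$ of them differ from $h_{a|J}$ somewhere on $B_1$. At most $k$ of them, $a'$, have $f_i(a')=g_i(V)$ for some $i\notin J$. Since $q>ep+k$, there is a row $a'$ with neither property. By (1),
$$R_2(a',V)=\sum_{i\in J}\delta_i(a')=\sum_{i\in J}\delta_i(a).$$
Applying (4) to $a'$ proves the claim.

Now let $a\in A_0$. Since $p>e(2^k+1)$, some $b\in B_1$ is exceptional neither in (4) nor in the claim for any $J\in\mathcal J$. Using (1) and (3), we obtain
$$z=Q(a,b)=\sum_{i=1}^k\delta_i(a)-\sum_{J\in\mathcal J}\mu_J\sum_{i\in J}\delta_i(a)=\sum_{i\notin I}\delta_i(a).\tag{5}$$

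By the choice of $t$, there is a $J_0$-sunflower $U\subseteq A_0$ of size greater than $2^k(k+1)N$, for some $J_0$. Lemma 3.4.1(3) gives $J_0\in\mathcal J$, so $J_0\subseteq I$. Thus $f_i$ is injective on $U$ for every $i\notin I$. Each term on the right of (5) is consequently nonzero for at most one $a\in U$. Since $|U|>k$, all these terms vanish for some $a\in U$. Hence $z=0$. ∎

*Proof of Theorem 3.1.1.* We finish the induction, with all bounds independent of $R$.

Each function $(a,b)\mapsto h_{a|J}(b)$ is a pullback of $R_1$. So $\mathrm{nc}(P)\le k2^{2^k}$, by (3).

Each relation $[Q=z]$ is a Boolean combination of a restriction of $R$ and at most $2^k$ pullbacks of $R_1$. It therefore belongs to $\mathcal K^{[1+n2^k]}$. For $z\ne0$ its complexity is bounded, by Lemmas 3.5.1 and 3.1.2. Since
$$Q=\sum_{z\ne0}z\,[Q=z],\qquad |Q|\le1+2^{2^k},$$
the complexity of $Q$ is bounded too.

Thus $R=P+Q$ has bounded complexity on each $A_{\mathcal J}\times B$. Extend these decompositions by zero and add them over the boundedly many parts. This completes the induction.

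Conversely, suppose the complexity is at most $k$ on $\mathcal K$. Every member of $\mathcal K^{[j]}$ is then a Boolean combination of at most $jk$ normal relations. It is therefore a pullback of one of finitely many formulas in the theory of an infinite set. By adding an unused variable on each side, we can make the two maps injective, so that the pullback is a restriction.

Quantifier elimination shows that the theory of an infinite set satisfies condition (3) of Theorem 1.3.1. By Section 2, its formulas have linear Zarankiewicz bounds. Hence $\mathcal K$ is sparse. ∎

*Proof of Theorem 1.3.1.* Only $(2)\Rightarrow(3)$ remains. Fix a model and a formula $\varphi$, and let $\mathcal K$ consist of the finite restrictions of $\varphi$. Every member of $\mathcal K^{[j]}$ is a pullback of a formula
$$\beta\big(\varphi(x_1;y_1),\dots,\varphi(x_j;y_j)\big),$$
where $\beta$ is one of finitely many Boolean functions. Unused variables again turn these pullbacks into restrictions. So condition (2) makes $\mathcal K$ sparse. Theorem 3.1.1 and Lemma 1.2.1 show that $\varphi$ has finite normal complexity. ∎

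## 4 Conclusion

Strong VC linearity holds exactly when formulas decompose as they do in modules, with the normal relations supplied from outside the language. We end with two consequences and two questions.

### 4.1 Special cases

For a finite real matrix $R$, let $\gamma_2(R)$ be the least value of $\max_a\|u_a\|\cdot\max_b\|v_b\|$ over all representations $R(a,b)=\langle u_a,v_b\rangle$ in a Hilbert space. The following statement was conjectured in [9].

**Corollary 4.1.1.** *For every $\gamma$ there is $k$ such that every finite relation with $\gamma_2(R)\le\gamma$ has $\mathrm{nc}(R)\le k$.*

*Proof.* Let $\mathcal K$ be the class of these relations. The norm $\gamma_2$ does not increase under pullback, and it is submultiplicative for entrywise products. It is therefore bounded on each $\mathcal K^{[j]}$.

Tomon [18] proved that a $K_{t,t}$-free relation on $A\times B$ of norm at most $\gamma'$ has $O_{\gamma',t}(|A|+|B|)$ pairs. So $\mathcal K$ is sparse, and Theorem 3.1.1 applies. ∎

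**Corollary 4.1.2.** *Suppose every formula of $T$ has linear Zarankiewicz bounds. Then for each $\varphi$ there is $c>0$ such that any finite $A,B$ have subsets $A_0,B_0$, with $|A_0|\ge c|A|$ and $|B_0|\ge c|B|$, on whose product $\varphi$ is constant.*

*Proof.* By Theorem 1.3.1 and iteration, it suffices to treat a normal relation $[f(a)=g(b)]$, with $c=1/3$.

Suppose first that some fiber $f^{-1}(v)$ contains at least a third of $A$. Take this fiber, together with the larger of $g^{-1}(v)$ and its complement.

Otherwise, divide all the values into two groups, each with at least a third of $A$ in its preimage under $f$. One group has at least half of $B$ in its preimage under $g$. Take that preimage, together with the preimage under $f$ of the other group. ∎

The hypothesis on all formulas matters here. Tomon [19] has constructed hereditary classes of graphs with linear Zarankiewicz bounds for which the conclusion of Corollary 4.1.2 fails.

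### 4.2 Remaining questions

Is every VC linear theory strongly VC linear? By Theorem 1.3.1, this asks whether Johnson's original condition forces linear Zarankiewicz bounds. The multiplicities in Proposition 2.2.1 are degrees, and they may vary over many scales. The graphs of Pyber, Rödl and Szemerédi [16], which have large average degree and no 3-regular subgraph, are a natural place to look for a counterexample.

The bounds in Theorem 3.1.1 come from repeated use of Ramsey's theorem and are very large. It would be useful to know how the normal complexity really depends on the constants in the definition of sparseness.
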